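# Time-Optimal Projection Neurodynamic Approaches for Nonsmooth Convex Optimization Under Bounded Acceleration

Claude

*Autonomous unpublished manuscript*

***Abstract*—A continuous-time optimization approach can be given any convergence rate by speeding up its clock. This article determines which rates remain possible when the agents have acceleration at most $A$ and sense their objectives only locally, along their own paths. The objectives are nonsmooth and convex, with subgradients bounded by $G$ on a known common constraint set, and the worst case is taken over all dimensions and constraint sets. Without communication latency, the least time needed for accuracy $\varepsilon$ is $R\sqrt{2G/(A\varepsilon)}$ up to an additive error of $7\sqrt{R/A}$, where $R$ bounds the initial distance to a minimizer. Hence the $1/t^2$ rate of Nesterov's flow is optimal in this model, including its leading constant. For $\eta$-strongly convex objectives, again without latency, the optimal exponential rate is exactly $\sqrt{2\eta A/G}$. Both lower bounds hold for all deterministic approaches, whatever their memory, computation, and communication. With end-to-end latency $d$, the convex problem is solved in time $\mathcal O(R\sqrt{G/(A\varepsilon)}+dGR/\varepsilon)$. For small $\varepsilon$, this order is optimal on complete graphs and paths with equal link latencies.**

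***Index Terms*—Bounded acceleration, communication latency, lower bounds, nonsmooth optimization, projection neurodynamic approach.**

## I. Introduction

Neurodynamic approaches solve an optimization problem by letting the states of a network of agents follow a differential equation. They can be run directly on physical systems, and they are usually compared by their convergence rates.

Su *et al.* [2] obtained the rate $\mathcal O(1/t^2)$ for the continuous limit of Nesterov's method, and Krichene *et al.* [3] extended it to constrained problems. Zhao *et al.* [1] treated distributed nonsmooth problems by smoothing, exact penalties, and the projection of an auxiliary variable. Their approach DSPNA-N has rate $\mathcal O(1/t^2)$. Their approach DSPNA-P has rate $\mathcal O(e^{-\beta t})$ under strong convexity, where $\beta>0$ is a free parameter. Time rescaling yields still faster rates [4], [5], and even arbitrarily short execution times [6]. It is therefore unclear what a continuous-time rate measures, and whether $1/t^2$ is optimal in any sense.

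Two remedies have been studied. Muehlebach and Jordan [7] normalized time through the linearization at a minimizer and derived lower bounds for smooth autonomous systems. Ushiyama *et al.* [8], [9] normalized it through the spectrum of the Jacobian. Both remedies require bounded curvature, so neither covers nonsmooth objectives.

We start from a feature of DSPNA-N. Because it projects an auxiliary variable and uses Lipschitz forces, it stays feasible with *bounded acceleration*. This is the quantity that an actuator limits, and running a clock $c$ times faster multiplies it by $c^2$. We therefore ask for the fastest approach under a given acceleration limit. Two difficulties arise.

1) A trajectory samples infinitely many points and can build up speed, so a lower bound cannot simply count queries.
2) An optimal approach must obey the limit during transients and at the boundary of the feasible set, without losing a constant factor.

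We propose three bounded-acceleration projection neurodynamic approaches (BPNAs) and prove matching lower bounds. In the model of Section III, where the worst case includes all dimensions, the contributions are as follows.

1) For convex objectives and zero latency, the minimum time is determined up to an additive term independent of $\varepsilon$ (Corollary 1). The optimal approach is essentially DSPNA-N with $\alpha=2$. To our knowledge, this is the first proof that Nesterov's flow is optimal among all locally informed dynamics under a physical constraint.
2) For strongly convex objectives and zero latency, the exact optimal exponent is found (Corollary 2). It is $\sqrt2$ times the exponent guaranteed for DSPNA-P at the same force.
3) For convex objectives and positive latency, the minimum time is found up to absolute constants, for small $\varepsilon$, on networks with two large groups of mutually distant agents (Corollary 3).

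Several ingredients come from earlier work. Maxima of shifted orthogonal linear functions were used by Nemirovski [10]. The closest lower bound of this kind is that of Carmon *et al.* [11] for ball oracles. Our strongly convex instance has the triangular structure used by Drori and Taylor [12] for smooth problems. The averaging estimate follows [3] and [13]. The unconstrained triple momentum flow comes from [14] and [15], and its $\sqrt2$ advantage under spectral normalization was noted in [9]. The latency lower bound adapts [16]–[18], and wave variables come from [19] and [20].

Section II collects preliminaries. Section III defines the model and proves the lemma behind the exact lower bounds. Section IV contains the main results, Section V gives examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $B_R$ is the closed ball of radius $R$ about $0$, and $(z)_+=\max\{z,0\}$. A bar denotes the average over agents. A dot denotes differentiation in physical time, and a prime denotes differentiation in an auxiliary variable. Differential relations hold almost everywhere.

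## II. Preliminaries

### A. Projection Operator

Let $\Omega\subseteq\mathbb R^n$ be closed and convex with $0\in\Omega$, and let $\Pi$ be the projection onto $\Omega$. For $v\in\Omega$, put
$$\phi(y,v)=\tfrac12\|y-v\|^2-\tfrac12\|y-\Pi(y)\|^2 .$$

*Lemma 1:*

1) $\nabla_y\phi(y,v)=\Pi(y)-v$, and
$$\phi(y,v)=\tfrac12\|\Pi(y)-v\|^2+\langle y-\Pi(y),\Pi(y)-v\rangle ,$$
where the last term is nonnegative.
2) If $Y$ is a locally Lipschitz curve and $Z=\Pi(Y)$, then $\|Z'\|\le\|Y'+Y-Z\|$.

*Proof:* Part 1) is standard; see [1, Lemmas 1 and 2]. Firm nonexpansiveness gives $\|Z'\|^2\le\langle Z',Y'\rangle$. The function $\sigma\mapsto\langle Y(s)-Z(s),Z(\sigma)\rangle$ is maximal at $\sigma=s$, so $\langle Y-Z,Z'\rangle=0$. The Cauchy–Schwarz inequality now gives 2). ∎

### B. Convex Analysis

Let $f:\mathbb R^n\to\mathbb R$ be convex. Its subgradient of least norm, $\partial^0f(x)$, is Borel measurable in $x$ and depends only on $f$ near $x$. Along a locally Lipschitz curve $X$, one has $(f\circ X)'=\langle g,X'\rangle$ for every $g\in\partial f(X)$. This follows by dividing the subgradient inequality by increments of both signs.

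*Lemma 2:* Suppose that the subgradients of $f$ on $\Omega$ have norm at most $G$. Let $W$ be an $M$-Lipschitz curve in $\Omega$ and $u$ a bounded measurable function. Let
$$X(a)=\frac1a\int_0^aW,\qquad Y'=-g+u,\qquad Y(0)=0,\qquad Z=\Pi(Y),$$
where $g(a)\in\partial f(X(a))$ is measurable. Then $X\in\Omega$ and $\|W(a)-X(a)\|\le Ma/2$. Moreover, for $v\in\Omega$,
$$a\big(f(X)-f(v)\big)+\phi(Y,v)\le\tfrac12\|v\|^2+\int_0^a\big(\langle u,Z-v\rangle+G\|W-Z\|\big).\tag{1}$$

*Proof:* The first two claims hold because $X$ is an average of $W$. Since $aX'=W-X$, the derivative of the left side of (1) is
$$f(X)-f(v)+\langle g,W-X\rangle+\langle u-g,Z-v\rangle\le\langle g,W-Z\rangle+\langle u,Z-v\rangle .$$
Integration completes the proof. ∎

### C. Graph Theory

The $m$ agents form a connected undirected graph whose links have nonnegative latencies. Let $d_{ij}$ be the least total latency of a path from $i$ to $j$, with $d_{ii}=0$. The *end-to-end latency* is $d=\max_{i,j}d_{ij}$.

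## III. Problem

### A. Distributed Optimization Problem Formulation

All agents know $\Omega$, and agent $i$ can sense $f_i$. The problem is
$$\min_{x\in\Omega}\ F(x)=\frac1m\sum_{i=1}^mf_i(x).\tag{2}$$
Its optimal value is denoted by $F^*$.

*Assumption 1:* Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and its subgradients at points of $\Omega$ have norm at most $G$.

Under this assumption, we consider two classes of instances $(f_1,\dots,f_m)$.

- In the class $\mathcal C$, problem (2) has a minimizer $x^*$ with $\|x^*\|\le R$.
- In the class $\mathcal S$, every $f_i$ is $\eta$-strongly convex, and $x^*$ is the unique minimizer.

We write $g(x)=\frac1m\sum_i\partial^0f_i(x)\in\partial F(x)$.

### B. Admissible Approaches

*Definition 1:* Fix $A,T>0$, the set $\Omega$, the network, and a class. An *admissible approach with horizon $T$* assigns to every instance trajectories $x_i:[0,T]\to\Omega$ and outputs $\hat x_i\in\Omega$ with the following properties.

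1) *Bounded acceleration:* $x_i$ is continuously differentiable, $x_i(0)=\dot x_i(0)=0$, and $\dot x_i$ is $A$-Lipschitz.
2) *Local information:* Let $i$ be an agent and $t\le T$. Suppose that a second instance satisfies, for every $j$, $\tilde f_j=f_j$ on an open set containing $\{x_j(s):0\le s\le t-d_{ij}\}$. Then it produces the same $x_i$ on $[0,t]$, and the same $\hat x_i$ if $t=T$.

Memory, internal gains, computation, and message sizes are unrestricted, and an output need not be a visited point. An approach that is admissible for some latencies is also admissible for zero latency.

Let $T^*(\varepsilon)$ be the infimum of the horizons $T$ with the following property: for every $n$ and $\Omega$, some admissible approach guarantees $F(\hat x_i)-F^*\le\varepsilon$ for all instances and all $i$. A subscript indicates the class.

### C. Hiding Directions From a Trajectory

Fix $K\ge2$, positive numbers $\tau_1,\dots,\tau_{K-1}$ with sum $T$, real coefficients $c_k,\alpha_k,\beta_k$, and a function $\Psi$. For orthonormal vectors $v_1,\dots,v_K$, define
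$$\ell_k(x)=c_k+\alpha_k\langle v_k,x\rangle+\sum_{l<k}\beta_l\langle v_l,x\rangle,\qquad f^k(x)=\Psi\Big(x,\max_{l\le k}\ell_l(x)\Big).$$
*Instance $k$* gives $f^k$ to every agent.

*Lemma 3:* Suppose that these instances belong to the class for every choice of the vectors, and that, for $1\le l<j\le K$,
$$|\alpha_l-\beta_l|\le G,\qquad \alpha_j^2+\sum_{l<q<j}\beta_q^2\le G^2,\qquad c_l-c_{l+1}>\tfrac12GA\tau_l^2.\tag{3}$$
If $n\ge(2m+1)K$, then for every admissible approach the vectors can be chosen so that, on instance $K$, $\langle v_K,\hat x_i\rangle=0$ for all $i$.

*Proof:* Put $t_0=0$ and $t_k=\tau_1+\dots+\tau_k$. Let $x_i^k$ be the trajectories on instance $k$, which depend only on $v_1,\dots,v_k$.

Choose any unit vector $v_1$. Then choose $v_{k+1}$ orthogonal to $v_l$, $x_i^l(t_l)$, and $\dot x_i^l(t_l)$ for all $l\le k$ and all $i$. In addition, choose $v_K$ orthogonal to the outputs on instance $K-1$. Each choice involves fewer than $(2m+1)K$ linear conditions, so it is possible.

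We prove by induction on $k<K$ that $x_i^j=x_i^k$ on $[0,t_k]$ for all $j\ge k$ and all $i$. Assume this for smaller indices, and write $x=x_i^k$. Then $x=x_i^l$ on $[0,t_l]$ for $l\le k$. Hence $x(t_l)$ and $\dot x(t_l)$ are orthogonal to $v_{l+1},\dots,v_K$ for $0\le l\le k$.

Let $1\le l\le k<j$ and $t\in[t_{l-1},t_l]$. We have
$$\ell_j(x)-\ell_l(x)=c_j-c_l+(\beta_l-\alpha_l)\langle v_l,x\rangle+\langle u,x\rangle,$$
where $u\in\operatorname{span}\{v_{l+1},\dots,v_j\}$ and $\|u\|\le G$. Expand $\langle v_l,x\rangle$ about the left endpoint and $\langle u,x\rangle$ about the right endpoint. In each case the value and the derivative vanish at that endpoint. Therefore
$$\ell_j(x(t))-\ell_l(x(t))\le c_{l+1}-c_l+\tfrac12GA\big((t-t_{l-1})^2+(t_l-t)^2\big)\le c_{l+1}-c_l+\tfrac12GA\tau_l^2<0.$$

Up to time $t_k$, all the paths $x_i^k$ thus lie in the open set $\{\max_{j>k}\ell_j<\max_{l\le k}\ell_l\}$. On this set, $f^j=f^k$ for $j\ge k$, so property 2) of Definition 1 completes the induction.

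For $k=K-1$ we have $t_k=T$. The same property shows that instances $K$ and $K-1$ have the same outputs. ∎

## IV. Main Results

### A. BPNA-N for Nonsmooth Generally Convex Objectives

For a small delay $h>0$, consider
$$X(a)=\frac1a\int_0^aZ(\sigma-h)\,d\sigma,\qquad Y'(a)=-g(X(a)),\qquad Z=\Pi(Y),\tag{4}$$
with $Y=0$ for $a\le0$. In BPNA-N, every agent follows $x(t)=X(a(t))$ and outputs $x(T)$, where
$$a=\frac{As^2}{4G},\qquad \dot s=\sqrt{\frac{s^2+b^2}{s^2+3b^2}},\qquad s(0)=0,\qquad b^2=\frac{18R}{A}.\tag{5}$$

With $h=0$, $s=t$, and $A=G$, these equations read
$$\dot x=\tfrac2t(\Pi(y)-x),\qquad \dot y=-\tfrac t2\,g(x),$$
which is the flow underlying DSPNA-N with $\alpha=2$. The delay replaces smoothing, and the clock $s$ gives a gentle start.

*Theorem 1:* Let $0<h\le2R^2/(GAT^2)$ and $d\le 2Gh/(AT)$. Then BPNA-N is admissible on $\mathcal C$, and for $6.7\sqrt{R/A}<t\le T$,
$$F(x(t))-F^*\le\frac{2GR^2}{A\,\big(t-6.7\sqrt{R/A}\big)^2}+G^2h.\tag{6}$$

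*Proof: Existence and Uniqueness:* The values of $X$ on $[0,a]$ use subgradients only on $[0,a-h]$. Hence (4) is solved uniquely in steps of length $h$.

Since $\dot a\le AT/(2G)$, the delay lasts at least $d$ in physical time. The agents can therefore exchange their subgradients and integrate identical copies of (4). This gives the local information property.

*Convergence:* Put $W(a)=Z(a-h)$. It is $G$-Lipschitz, and $\|W-Z\|\le Gh$. Lemmas 1 and 2 give $X\in\Omega$ and
$$a\big(F(X)-F^*\big)+\tfrac12\|Z-x^*\|^2\le\tfrac12R^2+G^2ha.\tag{7}$$
Moreover,
$$t=\int_0^s\sqrt{1+\frac{2b^2}{\sigma^2+b^2}}\,d\sigma\le s+\frac{\pi b}2\le s+6.7\sqrt{R/A}.$$
Dividing (7) by $a$ proves (6).

*Acceleration:* Since $s\le T$, the right side of (7) is at most $R^2$. So $Z$, $W$, and $X$ stay within $\sqrt2R$ of $x^*$. Together with Lemma 2, this gives
$$\|W-X\|\le\min\{As^2/8,\ 3R\}.$$

The trajectory vanishes while $a\le h$, so it starts at rest. Put $\vartheta=\dot a/a=2\dot s/s$. Then
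$$\dot x=\vartheta(W-X),\qquad \ddot x=\vartheta\dot a\,W'+(\dot\vartheta-\vartheta^2)(W-X).$$
The first term of $\ddot x$ has norm at most $\vartheta\dot aG=A\dot s^2$. For the second term,
$$\dot\vartheta-\vartheta^2=\frac{2(s\ddot s-3\dot s^2)}{s^2},\qquad \frac{s\ddot s}{\dot s^2}=\frac{s^2}{s^2+b^2}-\frac{s^2}{s^2+3b^2}\in[0,1].$$
Thus $|\dot\vartheta-\vartheta^2|\le6\dot s^2/s^2$, and
$$\|\ddot x\|\le A\dot s^2\Big(1+\min\Big\{\frac34,\frac{b^2}{s^2}\Big\}\Big)\le A\dot s^2\Big(1+\frac{2b^2}{s^2+b^2}\Big)=A.\qquad∎$$

*Theorem 2:* Let $0<T\le R\sqrt{2G/(A\varepsilon)}-3\sqrt{R/A}$, $n\ge m(GR/\varepsilon)^2$, and $\Omega\supseteq B_R$. For any latencies and any admissible approach, there is a polyhedral instance in $\mathcal C$ with $f_1=\dots=f_m$ such that $F(\hat x_i)-F^*>\varepsilon$ for every $i$.

*Proof:* Let $K$ be the largest integer with $3K<(GR/\varepsilon)^2$. Since $T>0$, we have $GR/\varepsilon>9/2$, so $K\ge2$. Also $n\ge(2m+1)K$. Put
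$$\omega=\frac R{\sqrt3\,K^{1/6}},\qquad w_k=\omega k^{-1/3},\qquad \ell_k(x)=G\big(w_k+\langle v_k,x\rangle\big),$$
and take $\Psi(x,z)=(z)_+$.

The point $x^*=-\sum_kw_kv_k$ satisfies $\|x^*\|^2\le3\omega^2K^{1/3}=R^2$. Every $f^k$ is nonnegative and vanishes at $x^*$. So all the instances lie in $\mathcal C$ and have $F^*=0$.

The first two conditions in (3) are immediate. Since $w_k-w_{k+1}>\frac\omega3(k+1)^{-4/3}$, the third holds whenever
$$\tau_k\le\sqrt{\frac{2\omega}{3A}}\,(k+1)^{-2/3}.$$
The sum of these bounds over $k<K$ is at least
$$\begin{aligned}
\sqrt{\frac{6\omega}A}\Big((K+1)^{1/3}-2^{1/3}\Big)&\ge\sqrt{\frac{2\sqrt3R}A}\Big((K+1)^{1/4}-2^{1/3}\Big)\\
&\ge R\sqrt{\frac{2G}{A\varepsilon}}-3\sqrt{\frac RA}\ \ge\ T,
\end{aligned}$$
where we used $3(K+1)\ge(GR/\varepsilon)^2$. The $\tau_k$ can thus be chosen with sum $T$. Lemma 3 gives
$$F(\hat x_i)\ge\ell_K(\hat x_i)=Gw_K=\frac{GR}{\sqrt{3K}}>\varepsilon.\qquad∎$$

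Taking $h$ small in Theorem 1 and combining it with Theorem 2 gives the first main result.

*Corollary 1:* If $d=0$, then for every $m$ and every $\varepsilon>0$,
$$\boxed{\,R\sqrt{\frac{2G}{A\varepsilon}}-3\sqrt{\frac RA}\ \le\ T^*_{\mathcal C}(\varepsilon)\ \le\ R\sqrt{\frac{2G}{A\varepsilon}}+7\sqrt{\frac RA}\,}$$

*Remark 1:* The following heuristic explains the choice of $w_k$. If the offsets have density $\varrho(w)$ on $w\ge\varepsilon/G$, they hide the minimizer for a time $\int\sqrt{2\varrho/A}\,dw$, subject to $\int w^2\varrho\,dw\le R^2$. By the Cauchy–Schwarz inequality, this time is at most $R\sqrt{2G/(A\varepsilon)}$. Equality holds for $\varrho\propto w^{-4}$, that is, for $w_k\propto k^{-1/3}$.

### B. BPNA-T for Nonsmooth Strongly Convex Objectives

Put $r=G/\eta$ and $\gamma=\sqrt{2\eta A/G}$. Consider the projected triple momentum system
$$\begin{cases}X'(s)=Z(s-h)-X(s),\\ Y'=\tfrac12\big(X-Z-g(X)/\eta\big)-(Y-Z),\qquad Z=\Pi(Y),\end{cases}\tag{8}$$
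with $X(0)=0$ and $Y=0$ for $s\le0$. In BPNA-T, every agent follows $x(t)=X(s(t))$ and outputs $x(T)$, where
$$\dot s=\gamma\,(1+23e^{-s/2})^{-1/2},\qquad s(0)=0.$$
The last term in (8) damps the normal component $Y-Z$ at twice the rate used in the rest of that equation. This preserves the unconstrained exponent and, by Lemma 1, costs no acceleration.

*Theorem 3:* Let $h=\frac14e^{-\gamma T}$ and $d\le h/\gamma$. Then BPNA-T is admissible on $\mathcal S$, and
$$F(x(t))-F^*\le\frac{G^2}\eta\,e^{26-\gamma t},\qquad 0\le t\le T.$$

*Proof: Existence and Uniqueness:* Put $W(s)=Z(s-h)$. On each step of length $h$, the function $X$ is determined by the past. The equation for $Y$ is then Lipschitz in $Y$ with bounded measurable forcing, so it has a unique solution.

The representation $X(s)=\int_0^se^{\sigma-s}W(\sigma)\,d\sigma$ and $0\in\Omega$ give $X\in\Omega$. Local information follows as in Theorem 1, because $\dot s\le\gamma$.

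*Convergence:* Strong convexity gives, for $x\in\Omega$,
$$\langle g(x),x-x^*\rangle\ge F(x)-F^*+\tfrac\eta2\|x-x^*\|^2\ge\eta\|x-x^*\|^2.\tag{9}$$
Hence $\|x-x^*\|\le r$ and $\|g(x)-\eta(x-x^*)\|\le G$. By Lemma 1,
$$\|Z'\|\le\tfrac r2+\tfrac12\|X-Z\|\le\tfrac{3r}2.\tag{10}$$

The function $\psi=F-F^*-\frac\eta2\|\cdot-x^*\|^2$ is convex, nonnegative on $\Omega$, and zero at $x^*$. The vector $\xi=g(X)-\eta(X-x^*)$ belongs to $\partial\psi(X)$. Define the Lyapunov function
$$E(s)=e^s\big(\psi(X)+2\eta\,\phi(Y,x^*)\big).$$

Equation (8) can be written as $2\eta Y'=-\xi-\eta(Z-x^*)-2\eta(Y-Z)$. Lemma 1 then gives
$$2\eta(\phi+\phi')=-\langle\xi,Z-x^*\rangle,$$
where $\phi=\phi(Y(s),x^*)$. Convexity of $\psi$ gives $\psi(X)+(\psi\circ X)'\le\langle\xi,W-x^*\rangle$. Therefore
$$E'\le e^s\langle\xi,W-Z\rangle\le\tfrac32Grh\,e^s.$$
By (9), $E(0)\le Gr$. Consequently $E\le2Gr$ for $s\le\gamma T$.

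It follows that $\|Z-x^*\|\le\sqrt2re^{-s/2}$, an estimate that also holds for $s<0$. Using $h\le1/4$ and then the representation of $X$, we obtain
$$\|W-x^*\|\le2re^{-s/2},\qquad\|X-x^*\|\le4re^{-s/2}.\tag{11}$$
Thus
$$F(X)-F^*=\psi(X)+\tfrac\eta2\|X-x^*\|^2\le10Gre^{-s}.$$
Finally, $\gamma t=\int_0^s(1+23e^{-\sigma/2})^{1/2}d\sigma\le s+23$. This proves the rate.

*Acceleration:* The motion starts at rest because $W(0)=X(0)$. By (10) and (11),
$$\|X'\|\le6re^{-s/2},\qquad\|W'\|\le\tfrac r2+4re^{-s/2}.$$
Since $X''=W'-X'$ and $0\le\ddot s\le\dot s^2/4$,
$$\|\ddot x\|\le\dot s^2\big(\|X''\|+\tfrac14\|X'\|\big)\le\dot s^2\,\frac r2\,(1+23e^{-s/2})=\frac{\gamma^2r}2=A.\qquad∎$$

*Theorem 4:* Let $T>0$, $S=\gamma T$, and $n\ge17m(S+2)^2e^S$. There is a ball $\Omega$, whose radius depends only on $G/\eta$ and $S$, with the following property. For any latencies and any admissible approach, some instance in $\mathcal S$ satisfies
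$$F(\hat x_i)-F^*\ge\frac{G^2}{200\,\eta}\,\frac{e^{-S}}{(S+2)^2}\qquad\text{for every }i.$$

*Proof:* Put $N=\lceil(S+2)^2\rceil$, $H=G(1-N^{-1/2})$, and $\rho=G/(2\eta\sqrt N)$. Take $\Omega=B_\rho$.

Let $K\ge2$ be the least integer with $N+K+2\ge(N+3)e^{SG/H}$. We have $H\ge G/2$, $SG/H\le S+1$, and $N+3\le2(S+2)^2$. Minimality of $K$ gives
$$N+K\le2(S+2)^2e^{S+1}.\tag{12}$$
In particular, $n\ge(2m+1)K$.

Define
$$w_k=\frac H{2\eta(N+k)}\quad(k<K),\qquad w_K=\frac H{2\eta\sqrt{N+K}},\qquad x^*=-\sum_kw_kv_k.$$
Since $\sum_{k<K}(N+k)^{-2}+(N+K)^{-1}\le1/N$, we have $\|x^*\|\le\rho$.

In Lemma 3, take $\Psi(x,z)=\frac\eta2\|x\|^2+z$ and $\beta_k=\eta w_k$, together with
$$\alpha_k=H,\quad c_k=Hw_k-\eta\sum_{l=k}^Kw_l^2\quad(k<K),\qquad\alpha_K=\eta w_K,\quad c_K=0.$$
Each $\ell_k$ has gradient of norm at most $H+\eta\rho$. The subgradients of $f^k$ on $\Omega$ therefore have norm at most $H+2\eta\rho=G$. So the instances belong to $\mathcal S$, and the first two conditions in (3) hold.

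For $k<K$ and $j=N+k$, direct substitution gives
$$c_k-c_{k+1}\ge\frac{H^2}{4\eta}\,\frac{j-1}{j^2(j+1)}>\frac{H^2}{4\eta(j+2)^2},$$
where the first inequality is an equality for $k<K-1$. The third condition in (3) thus holds whenever $\tau_k\le H/(\gamma G(j+2))$. These bounds have sum at least
$$\frac H{\gamma G}\ln\frac{N+K+2}{N+3}\ge T,$$
so Lemma 3 applies.

By construction, $\ell_k(x^*)=-\eta\|x^*\|^2$ for every $k$, and $\nabla\ell_K=-\eta x^*$. Hence
$$f^K(x)\ge\tfrac\eta2\|x\|^2+\ell_K(x)=f^K(x^*)+\tfrac\eta2\|x-x^*\|^2.$$
Thus $x^*$ is the minimizer. Since $\langle v_K,\hat x_i\rangle=0$,
$$F(\hat x_i)-F^*\ge\frac\eta2w_K^2=\frac{H^2}{8\eta(N+K)}.$$
The claim follows from (12), $H\ge G/2$, and $64e<200$. ∎

Solving the bounds of Theorems 3 and 4 for $T$ gives the second main result.

*Corollary 2:* If $d=0$ and $\Lambda=\ln\big(G^2/(\eta\varepsilon)\big)\ge0$, then
$$\Lambda-2\ln(\Lambda+2)-6\ \le\ \sqrt{\frac{2\eta A}G}\;T^*_{\mathcal S}(\varepsilon)\ \le\ \Lambda+26.$$

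*Remark 2:* The last inequality in (3) has a positive margin, which extends Theorems 2 and 4 in two ways.

1) Each $\ell_j-\ell_l$ is $2G$-Lipschitz. So the theorems remain true if an agent sees its objective on a ball around its position, provided that the radius is less than the smallest margin divided by $2G$. This covers smoothing with a sufficiently small radius.
2) If $\Omega$ is bounded, they remain true for measurable randomized approaches in larger dimension. Draw $(v_1,\dots,v_K)$ uniformly at random, independently of the random seed. Each position, velocity, or output to which $v_j$ had to be orthogonal is bounded and is determined by the seed and $v_1,\dots,v_{j-1}$. Its inner product with $v_j$ therefore has second moment $\mathcal O(1/(n-K))$. As $n\to\infty$, these finitely many inner products fit within the margins with probability tending to one.

### C. BPNA-W for Networks With Latency

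Theorem 1 tolerates only a very small latency. We now allow any $d>0$ and work in the class $\mathcal C$.

Fix $\Upsilon\ge G$. Let $\Pi_R$ be the projection onto $\Omega\cap B_R$, and put
$$\kappa=\frac{2\Upsilon}R,\qquad\lambda=\frac A{49\Upsilon},\qquad\delta=2\lambda Td,\qquad h=\frac{R^2}{42\Upsilon AT^2}.$$
In BPNA-W, agent $i$ follows $x_i(t)=X_i(\lambda t^2)$, where
$$\begin{cases}X_i(a)=\frac1a\int_0^aZ_i(\sigma-h)\,d\sigma,\qquad Z_i=\Pi_R(Y_i),\\ Y_i'=-\partial^0f_i(X_i)+u_i,\qquad u_i=p_i-\kappa Z_i,\\ q_i=\kappa Z_i-u_i,\\ p_i(a)=\Pi_{B_{4\Upsilon}}\big(2\bar q(a-\delta)-q_i(a-\delta)\big)\quad(a\ge\delta).\end{cases}\tag{13}$$
Here $Y_i=0$ for $a\le0$, and $p_i=0$ for $a<\delta$. The outgoing waves $q_i$ are relayed through the graph. Saturating the incoming waves $p_i$ bounds the force.

*Theorem 5:* The trajectories of BPNA-W satisfy the requirements of Definition 1, and for $0<t\le T$,
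$$\frac1m\sum_i\Big(f_i(x_i(t))+\Upsilon\|x_i(t)-\bar x(t)\|\Big)-F^*\le\frac{25\Upsilon R^2}{At^2}+\frac{4\Upsilon RdT}{t^2}.\tag{14}$$
The left side is at least $F(\bar x)-F^*+(\Upsilon-G)\frac1m\sum_i\|x_i-\bar x\|$.

*Proof: Admissibility:* The system is solved uniquely in steps of length $\min\{h,\delta\}$. The delay $\delta$ lasts at least $\delta/(2\lambda T)=d$ in physical time, so every wave arrives before it is needed.

We have $\|u_i\|\le6\Upsilon$, so $W_i=Z_i(\cdot-h)$ is $7\Upsilon$-Lipschitz. The trajectories start at rest, and Lemma 2 gives feasibility and
$$\|\ddot x_i\|=\Big\|4\lambda W_i'-\frac6{t^2}(W_i-X_i)\Big\|\le28\lambda\Upsilon+21\lambda\Upsilon=A.$$

*Convergence:* Fix vectors $\nu_i$ with $\sum_i\nu_i=0$ and $\|\nu_i\|\le2\Upsilon$. Put $p_i^*=\kappa x^*+\nu_i\in B_{4\Upsilon}$ and $q_i^*=\kappa x^*-\nu_i$. Then
$$\|p_i-p_i^*\|^2-\|q_i-q_i^*\|^2=4\kappa\langle u_i-\nu_i,Z_i-x^*\rangle.$$
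The map $(q_i)\mapsto(2\bar q-q_i)$ is an isometry that sends $(q_i^*)$ to $(p_i^*)$. Projections are nonexpansive, so for $a\ge\delta$,
$$\sum_i\|p_i(a)-p_i^*\|^2\le\sum_i\|q_i(a-\delta)-q_i^*\|^2 .$$
After integration, only the initial interval can contribute positively:
$$\frac1m\sum_i\int_0^a\langle u_i-\nu_i,Z_i-x^*\rangle\le\frac{\delta(4\Upsilon)^2}{4\kappa}=2\Upsilon R\delta.$$

Now apply (1) to each $f_i$ on $\Omega\cap B_R$, with $v=x^*$. Using $\|W_i-Z_i\|\le7\Upsilon h$ and $\|\int_0^aZ_i-aX_i\|\le7\Upsilon ha$, we obtain
$$\frac1m\sum_i\big(f_i(X_i)-\langle\nu_i,X_i\rangle\big)-F^*\le\frac{R^2}{2a}+\frac{2\Upsilon R\delta}a+21\Upsilon^2h.$$

The trajectories do not depend on the $\nu_i$, so we may choose these vectors at $a=\lambda t^2$. Take $\|e_i\|\le\Upsilon$ with $\langle e_i,X_i-\bar X\rangle=\Upsilon\|X_i-\bar X\|$, and put $\nu_i=\bar e-e_i$. This gives (14). The last assertion holds because each $f_i$ is $G$-Lipschitz on $\Omega$. ∎

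*Remark 3:* The proof of (14) also works with private sets, as in [1]. Let $\Omega=\bigcap_i\Omega_i$, where each $\Omega_i$ is closed and convex, and suppose that the subgradient bound for $f_i$ holds on $\Omega_i$. Agent $i$ then projects onto $\Omega_i\cap B_R$ and stays in $\Omega_i$. In this case, (14) bounds the penalized objective. Deducing a bound for (2) requires an exact penalty.

*Theorem 6:* Suppose that there are two disjoint groups $I_0,I_1$ of $\lceil m/4\rceil$ agents each, with $d_{ij}\ge\underline d>0$ between the groups. Let $\Omega\supseteq B_R$, and let $n$ be sufficiently large in terms of $m,A,R,T,\underline d$. For every admissible approach, some instance in $\mathcal C$ satisfies
$$F(\hat x_i)-F^*\ge\frac{GR}{8(T/\underline d+3)}\qquad\text{for every }i.$$

*Proof:* Put $K=\lfloor T/\underline d\rfloor+2$, $\omega=R/\sqrt K$, and $\zeta=\omega/(2K)$. For orthonormal $v_1,\dots,v_K$, let
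$$\xi_0=\omega,\qquad\xi_k=\langle v_k,x\rangle,\qquad\varphi_k=\frac G{\sqrt{K+1}}\,(\xi_{k-1}-\xi_k-\zeta)_+.$$
In instance $k$, where $0\le k\le K$, the agents of $I_0$ hold the sum of the $\varphi_l$ with $l\le k$ even. The agents of $I_1$ hold the sum with $l\le k$ odd. All other agents hold $0$.

Each sum has at most $\lceil K/2\rceil$ terms, which act in mutually orthogonal directions. It is therefore $G$-Lipschitz. All terms vanish at $\omega\sum_kv_k\in B_R$. So every instance lies in $\mathcal C$ and has $F^*=0$.

Choose $v_k$ orthogonal to the earlier vectors, to the outputs of instances $0,\dots,k-1$, and to a finite $\zeta/4$-net of all their paths. Each path has length at most $AT^2/2$, so this is possible for large $n$.

We claim that, on $[0,T]$, instances $k-1$ and $k$ give the same trajectories

- to the group holding $\varphi_k$, at times before $(k-1)\underline d$;
- to the other group, at times before $k\underline d$.

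By local information, it suffices to show that $\varphi_k$ vanishes near the paths of its holders in instance $k-1$, at times before $(k-1)\underline d$. This is vacuous for $k=1$. For $k\ge2$, the claim for $k-1$ shows that these paths are also paths of instance $k-2$. Along them, $|\xi_{k-1}|,|\xi_k|\le\zeta/4$, so $\varphi_k$ vanishes nearby. This proves the claim.

Since $T<(K-1)\underline d$, the same argument shows that instances $K-1$ and $K$ have the same outputs. Hence $\xi_K(\hat x_i)=0$ on instance $K$. Summing the terms gives
$$F(\hat x_i)\ge\frac14\,\frac G{\sqrt{K+1}}\,(\omega-K\zeta)\ge\frac{GR}{8(K+1)}.\qquad∎$$

*Corollary 3:* For every network with $d>0$ and every $0<\varepsilon\le GR$,
$$T^*_{\mathcal C}(\varepsilon)\le15R\sqrt{\frac G{A\varepsilon}}+\frac{32\,dGR}\varepsilon.$$
If Theorem 6 applies with $\underline d\ge d/2$, and $\varepsilon\le GR/48$, this bound is optimal up to an absolute constant. In particular, this holds for complete graphs and paths with equal link latencies.

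*Proof:* Let $T$ be the stated bound, so that $T\ge2d$. Run BPNA-W with $\Upsilon=G$ and output $\bar x(T-d)$, which every agent can compute by time $T$. By (14), the error is at most $100GR^2/(AT^2)+16GRd/T\le\varepsilon$.

Theorems 2 and 6 give the two matching lower bounds. On a complete graph, any two groups will do. On a path, take the groups at the two ends. ∎

## V. Illustrative Examples

The following examples are analytical consequences of Section IV.

*Example 1 (Time rescaling):* Suppose that an approach with local information guarantees accuracy $\varepsilon<2GR/9$ at time $T$ on $\mathcal C$ in all dimensions. By Theorem 2, its acceleration limit must satisfy
$$A>\frac R{T^2}\Big(\sqrt{2GR/\varepsilon}-3\Big)^2.$$
A dimension-free rate $\mathcal O(T^{-p})$ with $p>2$ therefore requires acceleration of order at least $T^{p-2}$. No finite acceleration gives exact minimization in a fixed time in all dimensions.

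*Example 2 (The flows of [1]):* Multiply the gradient in DSPNA-N by a gain $\lambda$. Its contribution to $\ddot x$ is then bounded by $\lambda G$, and the usual Lyapunov estimate, ignoring the smoothing error, is $\alpha^2R^2/(2\lambda t^2)$. With $\lambda=A/G$, this estimate has the optimal constant exactly when $\alpha=2$.

In DSPNA-P, the corresponding bound on the gradient term is $\beta^2G/\eta$. Setting it equal to $A$ gives $\beta=\gamma/\sqrt2$. BPNA-T attains the exponent $\gamma$, and Theorem 4 excludes any larger one.

*Example 3 (Latency):* Let $G=R=A=1$ and $\varepsilon=10^{-6}$. With zero latency, $1411\le T^*_{\mathcal C}\le1422$ for any number of agents. For two agents joined by a link of latency $0.1$, Theorem 6 gives $T^*_{\mathcal C}\ge12499$. In general, the two terms of Corollary 3 balance when $\varepsilon$ is of order $GAd^2$. Below this accuracy, the optimal rate changes from $1/t^2$ to $1/t$ on the networks covered there.

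## VI. Conclusion

An acceleration limit gives continuous-time convergence rates an intrinsic meaning. For locally informed agents with zero latency, and in the worst case over dimensions, a projected Nesterov flow is time-optimal up to an additive constant. Under strong convexity, a projected triple momentum flow attains the exact optimal exponent. For convex objectives, latency adds a term of order $dGR/\varepsilon$, which is unavoidable on networks with two large distant groups.

Three questions are not settled here. Our lower bounds need a dimension that grows with $1/\varepsilon$, so the minimum time in a fixed dimension remains open. They also use nonsmooth instances, so the optimal rate for Lipschitz gradients remains open. Finally, the result with substantial latency is sharp only up to constant factors.
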